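\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\artanh}{\mathrm{artanh}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calW}{{\cal W}}

\begin{document}
\title{On the Cryptogram Rate of Binary and Gaussian Cipher Systems
with an Uncertain Key--Distribution Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav showed that when the key of a Shannon cipher system travels over a
known noisy channel, optimal secrecy and distortion can be attained with a
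fully compressed cryptogram. We prove that this can fail as soon as the
transmitter has to allow for two possible key channels, however close to each
other. We treat two settings, each with one channel use per source symbol.
For a binary symmetric source under Hamming distortion, with binary symmetric
key channels and vanishing leakage rate, minimum distortion at two crossover
probabilities is achievable if and only if the cryptogram rate is at least one
bit per symbol. For a Gaussian source under squared error, with Gaussian key
channels and leakage rate $L$, no finite rate gives minimum distortion at two
signal--to--noise ratios. The least rate that comes within a factor $1+\eta$
of the minimum, on a fixed bounded set of at least two such ratios with
supremum $s^*$, is $L+\frac12\ln(s^*/\eta)+o(1)$ nats as $\eta\to0$. Both
converses rest on a two--parameter form of Costa's concavity of entropy power,
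with a remainder term.
\end{abstract}

\section{Introduction}

The cipher system of Shannon \cite{Shannon49} and its rate--distortion
versions \cite{Yamamoto97},\cite{SC14} give the two legitimate parties the
same key. Merhav \cite{Merhav06} let the key reach the receiver through a
secure but noisy channel of capacity $C$, whose input is independent of the
plaintext. With one channel use per source symbol, his theorem says that
distortion $D$, leakage rate $L$ and cryptogram rate $R_c$ are achievable if
and only if
\begin{equation}
\label{known}
R(D)\le L+C\quad\mbox{and}\quad R_c\ge R(D),
\end{equation}
where $R(D)$ is the rate--distortion function. Thus, security costs nothing in
compression. The optimal scheme delivers the key reliably, by a channel code
tuned to $C$.

Suppose now that the transmitter only knows that the key channel belongs to a
given family. Equivalently, one key transmission and one cryptogram have to
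serve several receivers whose channels differ. Can a single system still attain
the best distortion for every channel, and if so, how long must its cryptogram
be?

For a binary symmetric source (BSS) and binary symmetric channels (BSC's), the
first question is answered by an example in \cite[Section 4.2]{Merhav06}:
encrypt the uncompressed plaintext by a one--time pad, and send the pad
uncoded. Nothing leaks, and the distortion equals the crossover probability
$p$, which is optimal for every $p$. But the cryptogram takes a full bit per
symbol, and the example is offered for the case where $R_c$ does not matter.
When $p$ is known to be either $0.40$ or $0.41$, the bound (\ref{known}) asks
for less than $0.03$ bit. One might expect a layered key, or a mixture of coded
and uncoded key bits, to recover most of this difference.

We show that none of it can be recovered. With vanishing leakage rate, a system
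that attains the minimum distortion for two distinct BSC's needs one cryptogram
bit per symbol (Theorem 1). We then turn to a Gaussian source, squared error
and Gaussian key channels, which fall under the extension in
\cite[Section 4.6]{Merhav06}. Here exact optimality at two signal--to--noise
ratios (SNR's) is impossible at any finite $R_c$, so we allow a relative excess
distortion $\eta$. For every leakage rate, we determine the least cryptogram
rate, including its constant term, up to an error that vanishes with $\eta$
(Theorem 2).

To our knowledge, the only lower bound on $R_c$ previously available for this
problem is (\ref{known}), applied to the best channel of the family. The
closest converses are those for broadcasting a source with bandwidth mismatch
\cite{RFZ06},\cite{TDS11},\cite{KOP20}. From them, and ultimately from Ozarow
\cite{Ozarow80}, we borrow the device of an auxiliary noisy observation of the
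source. These bounds do not involve a rate constraint on the encoder, and at
matched bandwidth they are met by uncoded transmission. Secrecy over noisy
channels with a noiselessly shared key is studied in \cite{YLL17}. Our main
tool is related to Costa's concavity of entropy power \cite{Costa85} and to its
multivariate version, due to Payar\'o and Palomar \cite{PP09}. The feature that
we add is a remainder term, which measures how far the plaintext is from being
a linear function of the transmitted key signal. A short cryptogram forces this
term to be large, whereas near--optimality at two channels forces it to be
small.

Section 2 sets up the model. Section 3 contains the two theorems and their
proofs, and Section 4 gives some consequences and lists what remains open.

\section{Notation Conventions and Problem Definition}

All blocks have length $N$, so we write $U=(U_1,\ldots,U_N)$ without a
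superscript, and likewise for other vectors. Logarithms are natural. Entropy,
differential entropy and the binary entropy function are denoted by $H$, $h$
and $h_2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for
matrices, and
\[
\mmse(U|T)\dfn\frac1N E\|U-E[U|T]\|^2 .
\]

The model is that of \cite{Merhav06}, with one channel use per source symbol
and with a family $\calP$ of memoryless key channels. The plaintext $U$ is
i.i.d., and $\bK$ is an infinite sequence of fair bits, independent of $U$. The
transmitter forms a channel input $X=g(\bK)$ and a cryptogram $W=f(U,\bK)$,
with values in a finite set $\calW$. The mappings $f$ and $g$ are the same for
all of $\calP$. A channel $P\in\calP$ turns $X$ into $Y$, so that
$(U,W)\to X\to Y$ is a Markov chain. The receiver, who may know $P$, computes a
reproduction $V$ from $(W,Y)$. The eavesdropper sees $W$ alone.

We call $(R_c,L,\{D_P\})$ {\it achievable} if there is a sequence of codes,
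with $N\to\infty$, for which
\begin{itemize}
\item[1.] $\limsup\frac1N\sum_iEd(U_i,V_i)\le D_P$ under each $P\in\calP$;
\item[2.] $\limsup\frac1N\ln|\calW|\le R_c$;
\item[3.] $\limsup\frac1N I(U;W)\le L$.
\end{itemize}
For a discrete source, the third condition means equivocation at least
$H(U_1)-L$ per symbol. Since $X$ and $U$ are independent, every code satisfies
\begin{equation}
\label{rate}
\ln|\calW|\ge I(U;W|X)=I(U;W,X).
\end{equation}

In the {\it binary setting}, $U_i$ is uniform on $\{-1,+1\}$, $d$ is the
Hamming distortion, and the key channel is a BSC with crossover probability
$p\in(0,\frac12)$. If $p$ is known and $L=0$, the least distortion is $p$, and
it is attained with $R_c=\ln2-h_2(p)$.

In the {\it Gaussian setting}, $U_i$ is standard normal, $d$ is the squared
error, and $Y=\sqrt sX+Z$. Here $s>0$ is the SNR, $Z$ is a standard normal
vector, and we require $E\|X\|^2\le N$. If $s$ is known, the least distortion
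at leakage rate $L$ is
\[
D^*(s)\dfn\frac{e^{-2L}}{1+s},
\]
and it is attained with $R_c=L+\frac12\ln(1+s)$.

\section{Main Results}

\begin{theorem}
In the binary setting, let $\calP$ contain at least two distinct BSC's. Leakage
rate $L=0$, together with distortion $p$ for every crossover probability $p$ in
the family, is achievable if and only if $R_c\ge\ln2$.
\end{theorem}

\begin{theorem}
In the Gaussian setting, fix $L\ge0$, a set $\calS\subset(0,\infty)$ of at
least two SNR's, and weights $w(s)>0$ such that
\[
\Lambda\dfn\sup_{s\in\calS}\frac{s}{w(s)}<\infty .
\]
Let $R^*(\eta)$ be the infimum of the rates $R_c$ that are achievable with
leakage rate $L$ and distortions $[1+\eta w(s)]D^*(s)$, $s\in\calS$. Then
\begin{equation}
\label{main}
R^*(\eta)=L+\frac12\ln\frac{\Lambda}{\eta}+o(1)\qquad\mbox{as }\eta\to0 .
\end{equation}
Moreover, $R^*(\eta)\le L+\frac12\ln(\Lambda/\eta)$ for all $0<\eta<\Lambda$.
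\end{theorem}

For $w\equiv1$, $\Lambda$ is the supremum of $\calS$. Neither formula depends
on the distance between the channels, although the $o(1)$ term in (\ref{main})
may. Since $R^*(\eta)\to\infty$, no finite rate attains $D^*(s)$ at two SNR's.

We first develop the tool that is common to the two converses, and then prove
the theorems in turn.

\subsection{Two Lemmas}

In this subsection, $U$ and $X$ are any random vectors in $\mathbb R^N$ with
finite second moments, and $J$ is any side information. For $s,t\ge0$, let
\[
\tX_s=\sqrt sX+Z,\qquad \tU_t=\sqrt tU+Z',
\]
where $Z$ and $Z'$ are standard normal vectors, independent of each other and
of $(U,X,J)$. Define
\[
F(s,t)=\frac1NI(U,X;\tX_s,\tU_t|J),\qquad \Phi=e^{2F},\qquad
G(s,t)=\Phi(s,t)-(1+s+t).
\]
If $X=U$ is standard normal and $J$ is constant, then $G\equiv0$. Thus $G$
measures the departure from uncoded transmission. The chain rule and the
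Gaussian maximum--entropy bound show that $F$ is Lipschitz on $[0,\infty)^2$,
and that
\begin{align}
\Phi(s,t)&\le[1+s\,\mmse(X|J)]\,[1+t\,\mmse(U|J,\tX_s)],\label{up1}\\
\Phi(s,t)&\le[1+t\,\mmse(U|J)]\,[1+s\,\mmse(X|J,\tU_t)].\label{up2}
\end{align}

We use the following known identities \cite{GSV05},\cite{PP09}. Let the
components of a random vector with finite second moment be observed in
independent standard Gaussian noises, at SNR's $\lambda_i>0$. If $I$ is the
input--output mutual information and $\Sigma$ is the (random) posterior
covariance matrix, then
\[
2\frac{\partial I}{\partial\lambda_i}=E\Sigma_{ii},\qquad
2\frac{\partial^2I}{\partial\lambda_i\partial\lambda_j}=-E\Sigma_{ij}^2 .
\]
The first is the I--MMSE relation. Both may be averaged over $J$, because
$E\Sigma_{ii}^2\le3/\lambda_i^2$ for every input law.

For $s,t>0$, let $\Sigma_U$, $\Sigma_X$ and $\Sigma_{UX}$ be the covariance and
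cross--covariance matrices of $U$ and $X$ given $(J,\tX_s,\tU_t)$. Take a
measurable singular value decomposition
$\Sigma_{UX}=\sum_{i=1}^NB_i\be_i(\be_i')^T$, with orthonormal bases
$\{\be_i\}$ and $\{\be_i'\}$, and put
\[
A_i=\be_i^T\Sigma_U\be_i,\qquad A_i'=(\be_i')^T\Sigma_X\be_i' .
\]
Let $(A,A',B)$ be the triple $(A_i,A_i',B_i)$ at an independent uniform index
$i$, and let $\Gamma\dfn AA'-B^2$. By the Cauchy--Schwarz inequality,
$\Gamma\ge0$.

\begin{lemma}
For $\alpha,\beta\ge0$ and $s,t>0$,
\begin{equation}
\label{costa}
-\Big(\alpha\frac{\partial}{\partial s}-\beta\frac{\partial}{\partial t}\Big)^2G
\ \ge\ \Phi\,\big[\Var(\alpha A'-\beta A)+2\alpha\beta E\Gamma\big].
\end{equation}
In particular, on $[0,\infty)^2$, $G$ is concave along horizontal lines,
vertical lines and lines of negative slope.
\end{lemma}

Concavity in the two coordinate directions is a conditional form of Costa's
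theorem. The result of \cite{PP09}, applied to the $2N$--vector $(U,X)$,
concerns $\sqrt\Phi$ rather than $\Phi$.

\medskip\noindent
{\it Proof.} Subscripts of $F$, $\Phi$ and $G$ denote partial derivatives.
Summing the above identities over the two blocks gives $2F_t=EA$, $2F_s=EA'$
and
\[
-2F_{tt}=\frac{E\|\Sigma_U\|^2}{N}\ge EA^2,\quad
-2F_{ss}=\frac{E\|\Sigma_X\|^2}{N}\ge E(A')^2,\quad
-2F_{st}=\frac{E\|\Sigma_{UX}\|^2}{N}=EB^2 .
\]
The inequalities come from dropping the off--diagonal entries in the bases
$\{\be_i\}$ and $\{\be_i'\}$. Writing $\partial$ for the directional derivative
in (\ref{costa}),
\begin{align*}
-\frac{\partial^2G}{\Phi}&=-2\partial^2F-(2\partial F)^2\\
&\ge E[\alpha^2(A')^2-2\alpha\beta B^2+\beta^2A^2]-[E(\alpha A'-\beta A)]^2\\
&=\Var(\alpha A'-\beta A)+2\alpha\beta E\Gamma .
\end{align*}
Concavity extends to the boundary by continuity. \hfill$\Box$

\medskip
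The next lemma says that if $G$ is small on one square, then the pair $(U,X)$
behaves like uncoded transmission also at higher SNR's. Put
$\sigma=1/(1+s+t)$ and
\[
\Delta(s,t)\dfn E\big[(A-\sigma)^2+(A'-\sigma)^2+\Gamma\big].
\]

\begin{lemma}
Let $0<\ell\le1$ and $0\le\xi\le1$. Suppose that $|G|\le\xi$ on an
axis--parallel square of side $3\ell$ in $[0,\infty)^2$, and let $\calQ$ be the
concentric square of side $\ell$. Then:
\begin{itemize}
\item[(a)] The average of $\Delta$ over $\calQ$ is at most $30\xi/\ell^2$.
\item[(b)] There is a point $(s,t)\in\calQ$ such that, for every $r>0$,
\[
\mmse(U|J,\tX_{s+r},\tU_t)\le\frac1{1+s+r+t}+\frac{30(1+r)^2\xi}{\ell^2}.
\]
\end{itemize}
\end{lemma}

\noindent
{\it Proof.} From any point of $\calQ$, one can move by $\pm\ell$ times
$(1,0)$, $(0,1)$ or $(1,-1)$ without leaving the large square. By concavity,
the derivatives of $G$ along these three vectors are bounded on $\calQ$ by
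$2\xi/\ell$ in absolute value. Integrating along chords, the integrals of
$-\partial^2G$ over $\calQ$ are therefore at most $4\xi$, $4\xi$ and $8\xi$,
respectively. As $\Phi\ge1$, Lemma 1 shows that each of $\Var A'$, $\Var A$ and
$E\Gamma$ has average at most $4\xi/\ell^2$. Also,
$EA'-\sigma=(G_s-\sigma G)/\Phi$ and $EA-\sigma=(G_t-\sigma G)/\Phi$, so on
$\calQ$,
\begin{equation}
\label{means}
|EA-\sigma|\le3\xi/\ell,\qquad |EA'-\sigma|\le3\xi/\ell .
\end{equation}
The average of $\Delta$ is thus at most $(12\xi+18\xi^2)/\ell^2$, which gives
(a).

For (b), choose a point of $\calQ$ where $\Delta\le30\xi/\ell^2$. Observing
$\tX_{s+r}$ is equivalent to observing $\tX_s$ and another, independently
corrupted, version of $X$ at SNR $r$. Given $(J,\tX_s,\tU_t)$, estimate
$\be_i^TU$ by the best affine function of the component of the new observation
along $\be_i'$. With $\chi(x)=1/(1+rx)$, this gives
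\begin{equation}
\label{lin}
\mmse(U|J,\tX_{s+r},\tU_t)\le E\Big[A-\frac{rB^2}{1+rA'}\Big]
\le E[A\chi(A')]+rE\Gamma .
\end{equation}
Now write
\[
A\chi(A')=\sigma\chi(A')+(A-\sigma)\chi(\sigma)
+(A-\sigma)[\chi(A')-\chi(\sigma)].
\]
On $[0,\infty)$ we have $0<\chi\le1$, $|\chi'|\le r$ and $\chi''\le2r^2$.
Expanding the first term around $\sigma$, we find that the right side of
(\ref{lin}) is at most
\[
\sigma\chi(\sigma)+r|EA'-\sigma|+|EA-\sigma|+(r^2+r)\Delta .
\]
Since $\sigma\chi(\sigma)=1/(1+s+r+t)$, part (b) follows from (\ref{means}).
\hfill$\Box$

\medskip
We shall also use an elementary {\it three--point bound}. If $\psi$ is concave
on $[0,\infty)$, $0<x_1<x_2$, and
\[
\psi(0)\ge-\epsilon,\qquad\psi(x_1)\le\epsilon,\qquad\psi(x_2)\ge-\epsilon,
\]
then $\psi\le c\epsilon$ on $[0,x_3]$, where $c$ depends only on $x_2/x_1$ and
$x_3/x_1$. To see this, apply concavity to the points $x,x_1,x_2$ when $x<x_1$,
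and to $0,x_1,x$ when $x>x_1$.

\subsection{Proof of Theorem 1}

Consider first the converse. Take a sequence of codes with $I(U;W)=o(N)$ and
with distortions at most $p_1+o(1)$ and $p_2+o(1)$ at two crossover
probabilities $p_1<p_2$. A BSC multiplies its input by an independent sign,
whose mean we call its {\it correlation}. Put $\theta_j=1-2p_j$, and let $Y$
and $Y'$ be the outputs for $\theta_1$ and $\theta_2$. We may take $Y'$ to be a
degraded version of $Y$. Let
\[
\phi(x)=\ln2-h_2\Big(\frac{1-x}2\Big),\qquad\mbox{so that}\quad
\phi'(x)=\artanh\,x .
\]
Fix a small $\ell>0$, let $\rho=\sqrt{\ell/(1+\ell)}$, and let $\bar U$ be the
output of an auxiliary BSC of correlation $\rho$, fed by $U$. In this proof,
$o(\cdot)$ refers to $N\to\infty$ with $\ell$ fixed, and the constants in
$O(\cdot)$ depend only on $\theta_1$. The plan is to verify the hypothesis of
Lemma 2 on $[0,3\ell]^2$, with $\xi$ of order $\ell^3$.

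\medskip\noindent
{\it Step 1: $X$ can be estimated from $\bar U$.} We have
\begin{align*}
N\phi(\theta_1)-o(N)&\le I(U;W,Y)\\
&\le I(X;Y|W)+o(N)\\
&=H(Y|W)-N[\ln2-\phi(\theta_1)]+o(N)\\
&\le N\phi(\theta_1)+o(N),
\end{align*}
where the first line is the rate--distortion converse, and the second uses the
leakage constraint and the Markov chain $(U,W)\to X\to Y$. Consequently,
\begin{equation}
\label{unif}
H(Y|W)=N\ln2-o(N),\qquad I(U;W,Y)=N\phi(\theta_1)+o(N).
\end{equation}
Mrs.\ Gerber's lemma \cite{WZ73}, in its conditional form, states that if
$T\to U\to\bar U$ is a Markov chain and $I(U;T)\le N\phi(x)$, then
$I(\bar U;T)\le N\phi(\rho x)$. Hence
$I(\bar U;W,Y)\le N\phi(\rho\theta_1)+o(N)$. On the other hand, the
reproduction computed from $(W,Y')$ has average correlation at least
$\rho\theta_2-o(1)$ with the BSS $\bar U$. Therefore
$I(\bar U;W,Y')\ge N\phi(\rho\theta_2)-o(N)$. Together with (\ref{unif}) and
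$I(\bar U;W)=o(N)$, these two bounds give
\begin{align}
H(Y|W,\bar U)&\ge N[\ln2-\phi(\rho\theta_1)]-o(N),\label{hy1}\\
H(Y'|W,\bar U)&\le N[\ln2-\phi(\rho\theta_2)]+o(N).\label{hy2}
\end{align}

Let $\Pi$ be an independent uniform permutation of $\{1,\ldots,N\}$, and put
\[
\mu_k=E[X_{\Pi(k)}\,|\,W,\bar U,\Pi,Y_{\Pi(1)},\ldots,Y_{\Pi(k-1)}].
\]
Let $\mu$ be $\mu_k$ at an independent uniform index $k$. Expand the entropies
in (\ref{hy1}) and (\ref{hy2}) by the chain rule, in the order $\Pi$. In the
second, replace the past of $Y'$ by the past of $Y$, which can only lower each
term. We obtain
\begin{equation}
\label{two}
E\phi(\theta_1\mu)\le\phi(\theta_1\rho)+o(1),\qquad
E\phi(\theta_2\mu)\ge\phi(\theta_2\rho)-o(1).
\end{equation}
The ratio
\[
\kappa(x)=\frac{\theta_2\,\artanh(\theta_2x)}{\theta_1\,\artanh(\theta_1x)}
\]
is strictly decreasing on $(0,1]$, because $\theta_2<\theta_1$ and
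$\ln\artanh(e^y)=\ln\sum_{j\ \mathrm{odd}}e^{jy}/j$ is strictly convex in
$y<0$. Thus $\phi(\theta_2x)-\kappa(\rho)\phi(\theta_1x)$ has its unique
maximum over $[0,1]$ at $x=\rho$. By (\ref{two}), its expected value at
$x=|\mu|$ tends to this maximum. It follows that $|\mu|\to\rho$ in probability,
that is,
\[
\frac1N\sum_{k=1}^NE|\mu_k^2-\rho^2|\to0 .
\]
We can therefore choose $k=o(N)$ with $E\mu_k^2\to\rho^2$. Let $J$ consist of
$W$, the positions $\Pi(1),\ldots,\Pi(k-1)$, and the values of $Y$ there.
(Revealing a few random coordinates is a familiar device; see, e.g.,
\cite{Montanari08}.) The index $\Pi(k)$ is uniform over the remaining
positions, independently of the code variables. Hence
\begin{equation}
\label{est}
\mmse(X|J,\bar U)\le1-\rho^2+o(1)=\frac1{1+\ell}+o(1).
\end{equation}
Since only $o(N)$ bits have been revealed, we still have
\begin{equation}
\label{unif2}
H(U|J)=N\ln2-o(N),\qquad H(Y|J)=N\ln2-o(N).
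\end{equation}
From now on, $F$, $\Phi$ and $G$ refer to this triple $(U,X,J)$.

\medskip\noindent
{\it Step 2: An upper bound on $G$.} Suppose that a sign is observed in
Gaussian noise at SNR $t$, with outcome $y$. The reliability
$M=\tanh(\sqrt t|y|)$ is independent of the input, and given $M$, the sign of
$y$ is the output of a BSC of correlation $M$. For a uniform input, the least
mean square error is $1-EM^2$. Comparison with the linear estimator gives
$EM^2\ge t/(1+t)$, which equals $\rho^2$ at $t=\ell$.

Replace the components of $\bar U$ by those of $\tU_\ell$, one at a time. At
position $i$, condition on $J$ and on the observations at all other positions,
and let $m$ be the conditional mean of $U_i$. Observing $U_i$ through a BSC of
correlation $M$ lowers the expected conditional variance of $X_j$ by
\[
\Cov(X_j,U_i)^2\,\frac{M^2}{1-M^2m^2},
\]
since regression on a binary variable is affine. This expression is increasing
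and convex in $M^2$. By Jensen's inequality, no replacement increases the error
in estimating $X$. (This extremal property of the BSC is known; cf.\
\cite{RP19}.) So (\ref{est}) holds with $\tU_\ell$ in place of $\bar U$, and
(\ref{up2}) yields
\begin{equation}
\label{gup}
G(s,\ell)\le o(1)\qquad\mbox{uniformly in }0\le s\le3\ell .
\end{equation}

\medskip\noindent
{\it Step 3: A lower bound on $G$.} Let $c(t)=E\phi(M)$ be the mutual
information for a uniform sign at SNR $t$. Since $EM^2=t+O(t^2)$, the I--MMSE
relation gives $c(t)=t/2-t^2/4+O(t^3)$, and so $e^{2c(t)}=1+t+O(t^3)$.

Let $\mathbf M=(M_1,\ldots,M_N)$ be the reliabilities of $\tX_s$, and let
$\calA$ be the set of positions $j$ that are not revealed in $J$ and have
$M_j\le\theta_1$. Given $(J,\mathbf M)$, the signs of $\tX_s$ on $\calA$ are
distributed as $Y_\calA$ multiplied by independent signs. Therefore,
\begin{align*}
NF(s,0)&=H(\mathrm{sign}\,\tX_s|J,\mathbf M)-N[\ln2-c(s)]\\
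&\ge H(Y_\calA|J,\mathbf M)-N[\ln2-c(s)]\\
&\ge N\big[c(s)-\Pr\{M_1>\theta_1\}\ln2\big]-o(N),
\end{align*}
where the second line holds because independent sign changes do not decrease
entropy, and the third follows from (\ref{unif2}). Markov's inequality for the
sixth moment gives $\Pr\{M_1>\theta_1\}=O(s^3)$. The same argument, with $U$ in
place of $Y_\calA$, gives $F(0,t)\ge c(t)-o(1)$.

Thus $G\ge-O(\ell^3)-o(1)$ on both coordinate axes, up to distance $6\ell$ from
the origin. Concavity along lines of slope $-1$ extends this bound to
$[0,3\ell]^2$. By (\ref{gup}) and the three--point bound in the variable $t$,
with the points $0,\ell,3\ell$, we conclude that
\[
|G|\le O(\ell^3)+o(1)\qquad\mbox{on }[0,3\ell]^2 .
\]

\medskip\noindent
{\it Step 4: Conclusion.} Apply Lemma 2(b) with $1+r=\ell^{-1/3}$. Knowing $X$
is at least as good as any noisy observation of it, so
\[
\mmse(U|J,X,\tU_{3\ell})\le O(\ell^{1/3})+o(1).
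\]
The error probability in guessing a sign is at most half its conditional
variance. Hence,
\begin{align*}
H(U|W,X)&\le H(U|J,X,\tU_{3\ell})+I(U;\tU_{3\ell}|J,X)+o(N)\\
&\le Nh_2\big(O(\ell^{1/3})+o(1)\big)+\frac{3\ell N}2+o(N),
\end{align*}
where the first line holds because $J$ adds to $W$ only $o(N)$ bits at
independent positions, and the second uses Fano's inequality and the capacity
of the Gaussian channel. Letting $N\to\infty$ and then $\ell\to0$, we get
\begin{equation}
\label{determined}
H(U|W,X)=o(N).
\end{equation}
By (\ref{rate}), $R_c\ge\ln2$.

The direct part is the scheme of \cite[Section 4.2]{Merhav06}: take $X$
uniform, $W_i=U_iX_i$ and $V_i=W_iY_i$. Then $W$ is independent of $U$, and the
distortion is $p$ for every $p$. \hfill$\Box$

\subsection{Proof of Theorem 2}

Again the converse comes first. Fix $\bar s\in\calS$, and choose $s_1<s_2$ in
$\calS$, one of which is $\bar s$. Let $\gamma>0$ be such that
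\[
e^{-2[R^*(\eta)-L]}\ge\gamma\eta
\]
along some sequence $\eta\to0$. It suffices to prove that
$\gamma\le w(\bar s)/\bar s$. Indeed, as $\bar s$ is arbitrary, this gives
$\limsup_{\eta\to0}e^{-2[R^*(\eta)-L]}/\eta\le1/\Lambda$, which is the lower
bound in (\ref{main}).

Thin the sequence so that $\sum\sqrt\eta<\infty$. For each $\eta$ in it, select
a code with rate at most $R^*(\eta)+\eta^2$, leakage rate at most $L+\eta^2$,
and distortions at most $[1+\eta w(s_j)+\eta^2]D^*(s_j)$, $j=1,2$. Multiply $U$
by $e^{L+\eta^2}$, keeping its name. Using (\ref{rate}), we then have
\begin{align}
h(U|W)&\ge\frac N2\ln(2\pi e),\label{c1}\\
h(U|W,X)&\ge\frac N2\ln(2\pi e\gamma\eta),\label{c2}\\
\mmse(U|W,\tX_{s_j})&\le\frac{1+\eta_j}{1+s_j},\qquad
\eta_j=\eta w(s_j)+O(\eta^2).\label{c3}
\end{align}
We use Subsection 3.1 with $J=W$. In this converse, $O(\cdot)$ and $o(\cdot)$
refer to $\eta\to0$ along the sequence. The constants may depend on the region
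of the $(s,t)$ plane under consideration, but not on $N$ or on the code.

\medskip\noindent
{\it Step 1: $G$ is of order $\eta$.} By (\ref{c1}),
$h(U|W,\tX_s,\tU_t)\ge\frac N2\ln(2\pi e)-NF(s,t)$. The maximum--entropy bound
then gives
\begin{equation}
\label{slb}
\mmse(U|W,\tX_s,\tU_t)\ge1/\Phi(s,t).
\end{equation}
Hence $\Phi_t=\Phi\cdot\mmse(U|W,\tX_s,\tU_t)\ge1$, so $G$ is nondecreasing in
$t$. For all $t\ge0$, we obtain
\begin{equation}
\label{lines}
G(0,t)\ge0,\qquad G(s_2,t)\ge-(1+s_2)\eta_2,\qquad
G(s_j,t)\le\eta_jt\quad(j=1,2).
\end{equation}
The first bound follows from $G(0,0)=0$, the second from (\ref{slb}) and
(\ref{c3}) at $t=0$, and the third from (\ref{up1}), (\ref{c3}) and the power
constraint. By concavity in $s$, $G\ge-O(\eta)$ on $[0,s_2]\times[0,\infty)$.
By the three--point bound, $G\le O(\eta)$ on every bounded set.

We need the lower bound beyond $s_2$ as well. Apply Lemma 2(b) to
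$[0,3\ell]^2$, with $3\ell=\min\{1,s_2\}$, and combine it with (\ref{slb}).
This gives a point $(s_0,t_0)$, with $t_0<1$, such that
$G(s_0+r,t_0)\ge-O(\eta)$ for each fixed $r$. Monotonicity in $t$ and concavity
in $s$ extend this bound to $[0,r]\times[1,\infty)$. Therefore,
\begin{equation}
\label{flat}
|G|=O(\eta)\quad\mbox{on every bounded subset of }[0,\infty)\times[1,\infty).
\end{equation}
Let $\Omega=(0,\infty)\times(1,\infty)$. By Lemma 2(a), every point of $\Omega$
has a neighborhood over which the integral of $\Delta/\sqrt\eta$ is
$O(\sqrt\eta)$. These bounds are summable along our sequence, and so
\begin{equation}
\label{ae}
\Delta(s,t)=o(\sqrt\eta)\qquad\mbox{for almost every }(s,t)\in\Omega .
\end{equation}

\medskip\noindent
{\it Step 2: The rate constraint bounds the remainder from below.} We claim
that at every point where (\ref{ae}) holds,
\begin{equation}
\label{gain}
\liminf\frac{\Phi\,E\Gamma}{\eta}\ge\gamma .
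\end{equation}

For a fixed $\tau>0$, apply Lemma 2(b) to $[0,3\ell]^2$ with
$3\ell=\min\{1,s_2,\tau\}$. For each fixed $r$, it gives
$\mmse(U|W,X,\tU_\tau)\le1/(1+r)+O(\eta)$. So this error tends to zero for
every $\tau>0$, and by (\ref{c3}) it is bounded uniformly in $\tau$. By the
I--MMSE relation and dominated convergence,
\begin{equation}
\label{little}
\frac1NI(U;\tU_t|W,X)=\frac12\int_0^t\mmse(U|W,X,\tU_\tau)\,d\tau\to0 .
\end{equation}

Let $S=A-B^2/A'$, with $0/0=0$, so that $\Gamma=A'S$. Given $(W,\tX_s,\tU_t)$,
the variance of $\be_i^TU-(B_i/A_i')(\be_i')^TX$ is $A_i-B_i^2/A_i'$. Thus,
\begin{align*}
E\ln(2\pi eS)&\ge\frac2Nh(U|W,X,\tX_s,\tU_t)\\
&=\frac2N\big[h(U|W,X)-I(U;\tU_t|W,X)\big]\\
&\ge\ln(2\pi e\gamma\eta)-o(1),
\end{align*}
where the first line uses subadditivity of entropy in the basis $\{\be_i\}$ and
the maximum--entropy bound, the second holds because $\tX_s$ is useless given
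$X$, and the third follows from (\ref{c2}) and (\ref{little}).

Fix $0<\epsilon<\sigma$, and let $\calB$ be the event $\{A'<\sigma-\epsilon\}$.
By (\ref{ae}), $\Pr\{\calB\}\le\Delta/\epsilon^2=o(\sqrt\eta)$. Let $S'$ equal
$\eta^2S$ on $\calB$ and $S$ elsewhere. Then
\[
E\ln S'=E\ln S+2\Pr\{\calB\}\ln\eta\ge\ln(\gamma\eta)-o(1),
\]
so $ES'\ge[1-o(1)]\gamma\eta$ by Jensen's inequality. The contribution of
$\calB$ to $ES'$ is at most $\eta^2EA=O(\eta^2)$. It follows that
\[
E\Gamma\ge(\sigma-\epsilon)E[S\,1_{\calB^c}]
\ge(\sigma-\epsilon)[1-o(1)]\gamma\eta .
\]
By (\ref{flat}), $\Phi\to1/\sigma$. Letting $\epsilon\to0$ proves (\ref{gain}).

\medskip\noindent
{\it Step 3: Integration along steep lines.} For $\beta>0$ and $y\in[1,2]$, let
\[
\psi(x)=G\big(x,\ y+\beta(2\bar s-x)\big),\qquad0\le x\le2\bar s .
\]
Integration by parts, followed by Lemma 1 with $\alpha=1$, gives
\begin{align}
\psi(\bar s)-\frac{\psi(0)+\psi(2\bar s)}2
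&=-\frac12\int_0^{2\bar s}\min\{x,2\bar s-x\}\,\psi''(x)\,dx\nonumber\\
&\ge\beta\int_0^{2\bar s}\min\{x,2\bar s-x\}\,\Phi\,E\Gamma\,dx ,\label{green}
\end{align}
where $\Phi\,E\Gamma$ is evaluated along the line. By (\ref{lines}),
$\psi(0)\ge0$ and
\[
\psi(\bar s)\le[\eta w(\bar s)+O(\eta^2)](2+\beta\bar s).
\]
By (\ref{flat}), $\psi(2\bar s)=G(2\bar s,y)\ge-2c_0\eta$, with a constant
$c_0$ that depends on neither $\beta$ nor $y$. Divide (\ref{green}) by $\eta$,
integrate over $y\in[1,2]$, and let $\eta\to0$. The segments sweep out a
parallelogram whose interior lies in $\Omega$, so Fatou's lemma and
(\ref{gain}) yield
\[
w(\bar s)(2+\beta\bar s)+c_0\ge\beta\gamma\bar s^{\,2}.
\]
Dividing by $\beta$ and letting $\beta\to\infty$, we get
$\gamma\le w(\bar s)/\bar s$, as required.

\medskip
We turn to the direct part, where $\eta\in(0,\Lambda)$ is fixed and
$N\to\infty$. The scheme reproduces the effect of sending a quantizer codeword
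uncoded, as in \cite{LT10}. Orthogonal matrices serve for encryption also in
\cite{YLL17}. There the matrix is the secret, whereas here it is public and the
vector to which it is applied is secret.

First, quantize $U$ by an asymptotically optimal code of rate $L+o(1)$, with
index $W_1$ and reproduction $\hat U$ (for $L=0$, take $\hat U=0$). Put
$T=U-\hat U$ and $\tau=\|T\|/\sqrt N$. Then $E\tau^2\to e^{-2L}$. By the strong
converse of rate--distortion theory, $\Pr\{\tau<e^{-L}-\epsilon\}\to0$ for
every $\epsilon>0$, and hence $E\tau\to e^{-L}$.

Use the key bits to draw $X$ uniformly on the sphere of radius $\sqrt N$. Let
$\omega=\sqrt{1-\eta/\Lambda}$ and $q_N=\Pr\{X_1\ge\omega\sqrt N\}$. The
standard estimate of a spherical cap \cite{Shannon59} gives
\[
\frac1N\ln\frac1{q_N}\to-\frac12\ln(1-\omega^2)=\frac12\ln\frac\Lambda\eta .
\]
The code contains $\lceil N/q_N\rceil$ public orthogonal matrices
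$\Theta_1,\Theta_2,\ldots$. Let $W_2$ be the first index $j$ for which
\begin{equation}
\label{cap}
T^T\Theta_jX\ge\omega\sqrt N\,\|T\|,
\end{equation}
and let $W_2=0$ if there is none. For independent Haar--distributed matrices,
$\Pr\{W_2=0\}\le(1-q_N)^{N/q_N}\le e^{-N}$. Fix matrices for which this bound
holds. The cryptogram is $W=(W_1,W_2)$, and its rate tends to
$L+\frac12\ln(\Lambda/\eta)$.

To bound the leakage, note that $T\ne0$ almost surely, and that given $U$, each
$\Theta_jX$ is uniform on the sphere. So (\ref{cap}) has conditional
probability $q_N$, and $\Pr\{W_2=j|U\}\le q_N$ for every $j\ge1$. Therefore,
\begin{align*}
I(U;W)&\le H(W_1)+H(W_2)-H(W_2|U)\\
&\le NL+o(N)+\ln\Big(\frac N{q_N}+2\Big)-(1-e^{-N})\ln\frac1{q_N}\\
&=NL+o(N).
\end{align*}

At SNR $s$, the receiver outputs $V=\hat U+b\,\Theta_{W_2}Y$, where
$b=\omega e^{-L}\sqrt s/(1+s)$, or $V=\hat U$ if $W_2=0$. By (\ref{cap}), the
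distortion is at most
\[
E\tau^2-2b\omega\sqrt s\,E[\tau1_{\{W_2\ne0\}}]+b^2(1+s),
\]
which tends to
\[
e^{-2L}\Big(1-\frac{\omega^2s}{1+s}\Big)
=\Big(1+\frac{\eta s}\Lambda\Big)D^*(s).
\]
For $s\in\calS$, this is at most $[1+\eta w(s)]D^*(s)$. Theorem 2 is proved.
\hfill$\Box$

\section{Discussion}

We close with two by--products of the proofs and some open questions.

\subsection{Later Exposure of the Key}

With a known BSC, the scheme of \cite{Merhav06} quantizes before it encrypts.
An eavesdropper who later obtains the key therefore learns only
$\ln2-h_2(p)$ nats per symbol about the plaintext. Equation (\ref{determined})
shows that a system as in Theorem 1 cannot offer this protection. The
cryptogram and the transmitted key signal together determine the plaintext up
to $o(N)$ nats, however coarse the reproductions of the legitimate receivers
are.

\subsection{Ordinary Source--Channel Coding}

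Our converses use the independence of $X$ and $U$ only through (\ref{rate}).
For the wider class of encoders of \cite[Section 4.3]{Merhav06}, in which $X$
may depend on $U$, they remain valid as lower bounds on $I(U;W,X)/N$. They no
longer bound $R_c$, since at $L=0$ the choice $X=U$ needs no cryptogram.

Taking $W$ constant gives statements with no secrecy in them. At matched
bandwidth, a sequence of codes for the BSS that is asymptotically optimal over
two distinct BSC's must use $2^{N-o(N)}$ different channel inputs. A sequence
of Gaussian codes that meets the distortions of Theorem 2 with $L=0$ must have
$\liminf I(U;X)/N\ge\frac12\ln(\Lambda/\eta)-o(1)$ as $\eta\to0$. This limits
how well a digital transmitter can imitate an analog one.

\subsection{Open Questions}

We have not determined $R^*(\eta)$ at a fixed $\eta$, nor its binary
counterpart. In the binary setting, one can compress the padded sequence
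$(U_iX_i)$ to Hamming distortion $\delta$. This gives zero leakage, rate
$\ln2-h_2(\delta)$ and distortion $p+\delta(1-2p)$ for every $p$, and we do not
know whether it is optimal to first order as $\delta\to0$. Larger finite
alphabets and other bandwidth ratios are also left open.

\end{document}
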